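# WHEN THE RISK TARGET NEED NOT BE FROZEN: SHARP ASYMPTOTIC LABEL PRICES FOR STRATIFIED BERNOULLI AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stratified audit certifies that a frozen policy has aggregate risk below a target $\alpha$, with error probability at most $\delta$. The Chernoff-optimal allocation of labels depends on $\alpha$. We ask what it costs to withhold $\alpha$ from the sampler. The setting is $K\ge2$ Bernoulli strata with known prevalences and unknown interior risks. Cost is the leading term of the expected label count as $\delta\downarrow0$, relative to an audit designed for the single target.

If the sampler knows $\delta$, one explicit audit is simultaneously optimal for all targets up to a universal constant $\alpha_c\approx0.924$. This constant is sharp: for any larger cap, there is an instance on which no audit is optimal for all targets. Without a cap, a factor $e$ suffices, and it is best possible as $K\to\infty$. If the sampler knows neither $\alpha$ nor $\delta$, the worst-case factor is exactly $2$ for every cap up to $1/2$, and exactly $K$ without a cap. One-step betting evidence, as used by GAVEL, cannot be optimal for all targets on any instance with unequal stratum risks.

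## 1 INTRODUCTION

On the canonical risk law of Anonymous (2027), the GAVEL auditor uses about 346 verified labels to certify risk below 0.10, 977 for 0.08, and 3,624 for 0.07. These figures come from three different audits. Each freezes its target and steers labels toward the strata that are most informative for that target. Suppose a reviewer tightens the target after labeling has begun, or several users with different tolerances share one stream of labels. Labels bought for one target must then serve another, and the optimality theory no longer applies.

**Research question.** *Can one stream of verified labels attain the Chernoff rate for every risk target, and how much must be lost when it cannot?*

Labels cannot be returned. A stream can therefore pass through the optimal sample for every target only if tightening the target never reduces the optimal count in any stratum.

The contributions are as follows. All concern first-order expected cost for Bernoulli strata with interior risks.

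1. **A sharp threshold.** A sampler that knows $\delta$ can serve all targets up to $\bar\alpha$ at no cost, on every instance, if and only if $\bar\alpha\le\alpha_c\approx0.924$ (Theorem 1). One-step betting evidence cannot do so unless the stratum risks are equal (Proposition 1).
2. **The price without a cap.** For targets anywhere in $(0,1)$, the worst-case factor lies between $e/(1+K^{-1/2})^2$ and $e$ (Theorem 2).
3. **The price of also withholding $\delta$.** The worst-case factor is then exactly $2$ for $\bar\alpha\le1/2$, attained by a closed-form allocation. It is exactly $K$ without a cap (Theorem 3).

The lower bounds hold even for randomized audits designed with knowledge of the true risks.

## 2 RELATED WORK

**Optimal allocation for one null.** Chernoff (1959) introduced the allocation game. Garivier & Kaufmann (2016) attain its value in best-arm identification, and Juneja & Krishnasamy (2019) treat half-space hypotheses. Anonymous (2027) give the equal-KL solution for aggregate risk and attain its rate almost surely with a sampler that does not use $\delta$. These results fix the null before sampling. Our Lemmas 1 and 2 adapt standard change-of-measure and tracking arguments from this literature.

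**Stratified confidence sequences.** Turner & Grünwald (2023) and Spertus et al. (2024) develop anytime-valid inference from stratified samples. Hait (2026) designs allocations shared by several weightings of the strata, whereas we fix the weighting and vary the threshold. The closest observation is due to Hsu & Shekhar (2026). They note that one querying rule generally cannot maximize the growth of the test supermartingales for all candidate means, and they adopt a max-min surrogate. Proposition 1 turns that observation into a stopping-time lower bound. Theorem 1 shows that other evidence removes the obstacle up to $\alpha_c$.

**Incremental allocation.** In apportionment, losing a seat when the house grows is called the Alabama paradox (Balinski & Young, 1982). Its analogue here involves no rounding. The constant $e$ is the optimal randomized ratio for online bidding (Chrobak et al., 2006). Our lower bound embeds a fractional form of that problem in Bernoulli strata. The allocation in Theorem 3 averages the allocation of Neyman (1934) with a second component, in the spirit of defensive mixtures (Hesterberg, 1995).

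## 3 PROBLEM SETUP: TARGETS, SAMPLERS, AND PRICES

We use the frozen audit experiment of Anonymous (2027). There are $K\ge2$ strata with known positive prevalences $\pi\in\Delta_K$. Their unknown risks are $r\in(0,1)^K$. Put
$$R=\pi^\top r,\qquad v_k=r_k(1-r_k),\qquad b=\log(1/\delta).$$
At round $t$, the sampler chooses a stratum $J_t$ using the past and independent randomness. It observes a fresh loss $L_t\sim\mathrm{Bernoulli}(r_{J_t})$. The vectors $N(t)$ and $S(t)$ count draws and errors by stratum. Vector inequalities are coordinatewise, and $|n|=\sum_kn_k$.

**The single-target benchmark.** Let $\mathcal H_0(\alpha)=\{q\in[0,1]^K:\pi^\top q\ge\alpha\}$. For $n\in\mathbb R_+^K$ and $\alpha\in(R,1)$, define
$$G(n,\alpha)=\inf_{q\in\mathcal H_0(\alpha)\cap(0,1)^K}\sum_kn_k\,\mathrm{kl}(r_k,q_k),\qquad C^\star(\alpha)=\max_{w\in\Delta_K}G(w,\alpha).$$
For $z>0$, let $u_k(z)>r_k$ solve $\mathrm{kl}(r_k,u_k)=z$. Write $a_k=u_k-r_k$ and $U=\sum_k\pi_ku_k$. The function $U$ increases from $R$ to $1$, and
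$$u_k'=\frac{u_k(1-u_k)}{a_k}=\frac{v_k}{a_k}+1-2r_k-a_k.\tag{1}$$
We use Proposition 2 of Anonymous (2027). It states that $C^\star(U(z))=z$, and that the unique optimal allocation for the target $U(z)$ is
$$w_k^\star(z)=\pi_ku_k'(z)/U'(z).\tag{2}$$

**Audits for a range of targets.** Fix a cap $\bar\alpha\in(0,1]$ and let $A=(0,\bar\alpha]\cap(0,1)$. For each $\delta$, a *target-free audit* has one sampler, which can run indefinitely, and stopping times $\tau_{\alpha,\delta}$ for $\alpha\in A$. Stopping issues the certificate for $\alpha$. Validity means
$$\mathbb P_q(\tau_{\alpha,\delta}<\infty)\le\delta\quad\text{for all }\alpha\in A,\ q\in\mathcal H_0(\alpha).$$
The audit is *doubly free* if its sampler is also the same for all $\delta$.

When $R<\bar\alpha$, the *price* of an audit at $r$ is
$$\sup_{\alpha\in A,\ \alpha>R}\ \limsup_{\delta\downarrow0}\ \frac{\mathbb E_r\tau_{\alpha,\delta}}{b/C^\star(\alpha)}.$$
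Let $\rho_{\rm tf}(K,\bar\alpha)$ be $\sup_\pi\inf_{\rm audit}\sup_r$ of the price, with the infimum over target-free audits. Define $\rho_{\rm df}(K,\bar\alpha)$ in the same way for doubly free audits.

## 4 FROM SCHEDULES TO CERTIFICATES

Two lemmas reduce auditing to the choice of an increasing path of counts. To first order, certifying $\alpha$ requires $G(N,\alpha)$ to reach $b$, and reaching $b$ is enough. Appendix A has the proofs.

**Lemma 1 (Counts at certification).** *Suppose an audit has finite price at $r$. For every $\alpha\in A$ with $\alpha>R$ and every $\epsilon\in(0,1)$,*
$$\mathbb P_r\{G(N(\tau_{\alpha,\delta}),\alpha)\ge(1-\epsilon)b\}\to1\quad\text{as }\delta\downarrow0.$$

Since $G(n,\alpha)\le C^\star(\alpha)|n|$, every price is at least one.

A *schedule* is a measurable map $\phi:(0,1)^K\times(0,\infty)\to\Delta_K$. Its audit estimates $\tilde r_{t,k}=(S_k(t)+1)/(N_k(t)+2)$. At round $t$, it draws $J_t$ uniformly with probability $t^{-1/3}$, and otherwise from $\phi(\tilde r_{t-1},t/b)$. It uses the mixture evidence of Robbins (1970):
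$$M_t(q)=\frac{\int_{[0,1]^K}\mathcal L_t(p)\,dp}{\mathcal L_t(q)},\qquad \mathcal L_t(p)=\prod_kp_k^{S_k(t)}(1-p_k)^{N_k(t)-S_k(t)}.$$
Set $M_t(q)=\infty$ if $\mathcal L_t(q)=0$. The target $\alpha$ is certified once $M_t(q)\ge1/\delta$ for all $q\in\mathcal H_0(\alpha)$.

**Lemma 2 (Following a schedule).** *Under any risk vector, this audit ever certifies a false target with probability at most $\delta$. Suppose $\phi$ is jointly continuous at $(r,s)$ for all but finitely many $s$. Then, for $\alpha\in(R,1)$,*
$$G\Big(\int_0^T\phi(r,s)\,ds,\ \alpha\Big)>1\quad\Longrightarrow\quad\limsup_{\delta\downarrow0}\frac{\mathbb E_r\tau_{\alpha,\delta}}b\le T.$$

The error guarantee is simultaneous over targets, so $\alpha$ may be chosen after seeing the labels.

## 5 THE PRICE OF AN UNKNOWN TARGET

This section finds the largest range of targets that can always be served without loss. It then treats betting evidence and unrestricted targets (Theorems 1–2 and Proposition 1, proved in Appendix B).

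The target $U(1/s)$ needs $sb$ labels to first order. Its optimal counts, in units of $b$, are $n^\star(s)=s\,w^\star(1/s)$. Put $h_k=v_k/a_k^2$. Equation (1) gives $u_k''=-(1+h_k)u_k'$, and hence
$$\frac{dn_k^\star}{ds}=w_k^\star\Big(1+zh_k-z\sum_jw_j^\star h_j\Big),\qquad z=1/s.\tag{3}$$
These derivatives sum to one. They can serve as sampling probabilities whenever they are nonnegative. Define
$$f(c)=\frac{1-c}{c}\Big(\frac{-\log(1-c)-c}{c^2}-1\Big),\qquad\gamma=\max_{0<c<1}f(c),\qquad\alpha_c=\frac1{1+\gamma}.$$
The expansion $f(c)=\frac56-\frac1{2c}-\sum_{j\ge1}\frac{c^j}{(j+2)(j+3)}$ shows that $f$ is strictly concave. Its maximum is near $c=0.883$, with $\gamma\approx0.0821$ and $\alpha_c\approx0.924$.

**Theorem 1 (Sharp threshold for simultaneous optimality).** *For every $K\ge2$, $\rho_{\rm tf}(K,\bar\alpha)=1$ if and only if $\bar\alpha\le\alpha_c$. More precisely:*

*(a) For every $\pi$, one target-free audit satisfies*
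$$\lim_{\delta\downarrow0}\frac{\mathbb E_r\tau_{\alpha,\delta}}{\log(1/\delta)}=\frac1{C^\star(\alpha)}\qquad\text{for all }r\in(0,1)^K\text{ and }R<\alpha\le\alpha_c.$$

*(b) If $\bar\alpha>\alpha_c$, there are $\pi$, $r$, and $\eta>0$ such that every target-free audit has price at least $1+\eta$ at $r$.*

The audit in (a) first heads for the optimal counts of the target $\alpha_c$. It then samples from (3), with $z=b/t$ and estimated risks. The bracket in (3) corrects for labels already bought for looser targets. The cumulative allocation stays optimal although the current sampling distribution need not be.

Betting cannot exploit this correction. Call a target-free audit a *betting audit* if it certifies $\alpha$ when a product $\prod_{i\le t}F_{i,\alpha}(J_i,L_i)$ reaches $1/\delta$. The functions $F_{t,\alpha}$ must be predictable and nonnegative. With $w_t$ the conditional law of $J_t$, they must satisfy
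$$\sum_kw_{t,k}\{q_kF_{t,\alpha}(k,1)+(1-q_k)F_{t,\alpha}(k,0)\}\le1\quad\text{for all }q\in\mathcal H_0(\alpha).$$
GAVEL's factors have this form.

**Proposition 1 (Betting pays for heterogeneity).** *Suppose $R<\bar\alpha$ and the $r_k$ are not all equal. There is $\eta=\eta(\pi,r,\bar\alpha)>0$ such that every betting audit has price at least $1+\eta$ at $r$.*

Above the threshold, the optimal price remains bounded independently of $K$.

**Theorem 2 (Unrestricted targets).** *For every $K\ge2$,*
$$\frac{e}{(1+K^{-1/2})^2}\le\rho_{\rm tf}(K,1)\le e.$$
*The upper bound is achieved by the schedule that uses the estimated allocation $w^\star(b/t)$ at round $t$.*

## 6 THE PRICE OF AN UNKNOWN TARGET AND LEVEL

GAVEL's sampler uses $\alpha$ but not $\delta$. The sampler in Theorem 1 uses $\delta$ but not $\alpha$. This section gives the cost of removing both (Proposition 2 and Theorem 3, proved in Appendix C). Once $\delta$ is withheld, varying or randomizing the allocation over time cannot beat the best fixed allocation for the instance.

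**Proposition 2 (Reduction to one allocation).** *If a doubly free audit has finite price $\rho$ at $r$, then some $\bar w\in\Delta_K$ satisfies $\rho\,G(\bar w,\alpha)\ge C^\star(\alpha)$ for all $\alpha\in A$ with $\alpha>R$.*

For $R<1/2$, put $d_k=(1-2r_k)_+$, $d_\pi=\sum_k\pi_kd_k>0$, and $s_\pi=\sum_k\pi_k\sqrt{v_k}$. Define
$$w_k^\circ=\frac{\pi_k}2\Big(\frac{\sqrt{v_k}}{s_\pi}+\frac{d_k}{d_\pi}\Big).\tag{4}$$
Half the labels follow the Neyman allocation. The other half weight prevalence by the policy's margin over chance.

**Theorem 3 (Exact prices for doubly free audits).** *Let $K\ge2$.*

*(a) For every $\bar\alpha\le1/2$, $\rho_{\rm df}(K,\bar\alpha)=2$. In particular, $G(w^\circ,\alpha)\ge C^\star(\alpha)/2$ whenever $R<\alpha\le1/2$.*

*(b) Without a cap, $\rho_{\rm df}(K,1)=K$. Uniform sampling attains this value.*

Anonymous (2027) compare GAVEL with prevalence sampling and with the Neyman ("local") allocation, neither of which uses $\alpha$ or $\delta$. Both have unbounded worst-case price under every cap, already with two strata (Appendix C.2).

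## 7 DISCUSSION AND LIMITATIONS

**Certifying and refuting.** Theorem 1 covers any plausible safety target, but its threshold matters for the opposite task. Replacing each loss by its complement turns a safety certificate into a certificate that risk *exceeds* $\alpha$. All such targets $\alpha\ge\underline\alpha$ can be served without loss on every instance exactly when $\underline\alpha\ge1-\alpha_c\approx0.076$. The prices $e$ and $K$ thus also describe lower confidence bounds on rare errors.

**Scope.** The limits fix $K$, $r$, and $\alpha$. They give no uniform remainder and no finite-budget comparison with GAVEL. Validity holds at every $\delta$, but the mixture evidence assumes that stratum risks stay fixed during the audit.

**Values left open.** For fixed $K$ and $\bar\alpha>\alpha_c$, we do not determine $\rho_{\rm tf}$ exactly. For $1/2<\bar\alpha<1$, we obtain only $2\le\rho_{\rm df}\le K$.

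## 8 CONCLUSION

For Bernoulli strata and safety targets up to $1/2$, a sampler can dispense with either the target or the error level at no first-order cost. Dispensing with both costs a factor of exactly two in the worst case. The target alone can be withheld at no cost on every instance up to $\alpha_c$, and no further.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS OF THE SCHEDULE LEMMAS

### A.1 Properties of $G$

As an infimum of nonnegative linear forms, $G(\cdot,\alpha)$ is nondecreasing, homogeneous, concave, superadditive, and upper semicontinuous. Every $n'\in\mathbb R_+^K$ close enough to $n$ satisfies $n'\ge(1-\epsilon)n$. Hence $G(\cdot,\alpha)$ is also lower semicontinuous.

By continuity and compactness of $\Delta_K$, for each $\zeta>0$ there is a finite set $Q_\zeta\subset\mathcal H_0(\alpha)\cap(0,1)^K$ with
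$$\min_{q\in Q_\zeta}\sum_kn_k\,\mathrm{kl}(r_k,q_k)\le G(n,\alpha)+\zeta|n|\quad\text{for all }n\in\mathbb R_+^K.\tag{5}$$
Finally, $G(n,\cdot)$ is nondecreasing and convex, and tends to zero as $\alpha\downarrow R$. It is therefore strictly increasing wherever it is positive.

### A.2 Proof of Lemma 1

Write $\tau=\tau_{\alpha,\delta}$. Fix $M>0$ and take $Q=Q_{\epsilon/(3M)}$. For $q\in Q$, let $Z_t(q)=\log\{\mathcal L_t(r)/\mathcal L_t(q)\}$.

Under $\mathbb P_r$, the process $Z_t(q)-\sum_kN_k(t)\,\mathrm{kl}(r_k,q_k)$ is a martingale with bounded increments. By Doob's inequality, with probability tending to one it is at most $\epsilon b/3$ for all $q\in Q$ and $t\le Mb$.

On that event, suppose $\tau\le Mb$ and $G(N(\tau),\alpha)<(1-\epsilon)b$. Then (5) gives some $q\in Q$ with $Z_\tau(q)<(1-\epsilon/3)b$. Change of measure and validity give
$$\mathbb P_r\{\tau<\infty,\ Z_\tau(q)<(1-\epsilon/3)b\}\le e^{(1-\epsilon/3)b}\,\mathbb P_q(\tau<\infty)\le e^{-\epsilon b/3}.$$
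The set $Q$ is finite, so the union of these events has vanishing probability. Finite price and Markov's inequality give $\limsup_{\delta\downarrow0}\mathbb P_r(\tau>Mb)=O(1/M)$. Let $M\to\infty$. □

### A.3 Proof of Lemma 2

**Step 1. Establish validity.** Under $\mathbb P_q$, $M_t(q)$ is a nonnegative supermartingale starting at one. A certificate for any $\alpha\le\pi^\top q$ forces $M_t(q)\ge1/\delta$. Ville's inequality bounds the probability of this event by $\delta$.

**Step 2. Bound the evidence.** Put $n=\int_0^T\phi(r,s)\,ds$. Choose $\eta\in(0,1)$ so small that
$$(1-\eta)G((n-2\eta\mathbf 1)_+,\alpha)-\eta T>1,\qquad(1-\eta)G(\mathbf 1,\alpha)-\eta K>0.\tag{6}$$
There is a neighborhood $O\subset(0,1)^K$ of $r$ such that
$$\mathrm{kl}(p_k,x)\ge(1-\eta)\,\mathrm{kl}(r_k,x)-\eta\quad\text{for all }p\in O,\ x\in[0,1],\ k\le K.$$
Indeed, if $p_k\ge(1-\eta)r_k$ and $1-p_k\ge(1-\eta)(1-r_k)$, the cross-entropies compare with factor $1-\eta$. The binary entropy is continuous and less than one, which handles the remaining terms.

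Let $\hat r_t$ be the vector of empirical risks. The beta integral gives
$$\log M_t(q)\ge\sum_kN_k(t)\,\mathrm{kl}(\hat r_{t,k},q_k)-K\log(t+1).$$
Thus, if all counts are positive, $\hat r_t\in O$, and $0\le m\le N(t)$, then
$$\inf_{q\in\mathcal H_0(\alpha)}\log M_t(q)\ge(1-\eta)G(m,\alpha)-\eta|m|-K\log(t+1).\tag{7}$$

**Step 3. Control the counts.** Cover $0$ and the exceptional values of $s$ by finitely many open intervals of total length below $\eta/4$. By compactness, we may shrink $O$ so that $\|\phi(p,s)-\phi(r,s)\|_\infty\le\eta/4$ for all $p\in O$ and all remaining $s\in[0,T+1]$.

Let $E_i$ be the event that, for every $t\ge i$, we have $\min_kN_k(t)\ge t^{2/3}/(2K)$ and $\hat r_t,\tilde r_t\in O$. The number of exploration draws from stratum $k$ is a sum of independent indicators with mean at least $t^{2/3}/K$. Apply a Chernoff bound to these counts and Hoeffding's inequality to each stratum's losses. Union bounds over times and sample sizes give
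$$\mathbb P_r(E_i^c)\le c_1e^{-c_2\sqrt i},$$
with positive constants that do not depend on $\delta$.

Set $t_b=\lceil Tb\rceil$. The first $\lceil\sqrt b\rceil$ rounds and the exploration contribute $o(b)$ to the sum of the sampling distributions through $t_b$. The Riemann sums of $\phi(r,\cdot)$ converge. Hence, on $E_{\lceil\sqrt b\rceil}$ and for large $b$, that sum is at least $b(n-\eta\mathbf 1)$. By Azuma's inequality, $N(t_b)\ge b(n-2\eta\mathbf 1)_+$ there, except with probability exponentially small in $b$.

**Step 4. Sum the tail.** Equations (6) and (7) now give $\mathbb P_r(\tau_{\alpha,\delta}>t_b)\le c_3e^{-c_4b^{1/4}}$ for large $b$.

For $t\ge b^2$, apply (7) on $E_t$ with $m=t^{2/3}\mathbf 1/(2K)$. The right side exceeds $b$ when $b$ is large, so $\mathbb P_r(\tau_{\alpha,\delta}>t)\le c_1e^{-c_2\sqrt t}$. Therefore
$$\mathbb E_r\tau_{\alpha,\delta}\le t_b+b^2c_3e^{-c_4b^{1/4}}+\sum_{t\ge b^2}c_1e^{-c_2\sqrt t}=Tb+O(1).\qquad\square$$

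## B PROOFS FOR AN UNKNOWN TARGET

### B.1 A sharp Bernoulli inequality

**Lemma 3.** *For scalars $0<r<u<1$, let $a=u-r$, $z=\mathrm{kl}(r,u)$, and $c=a/\{u(1-r)\}\in(0,1)$. Define $\Psi$ by*
$$\frac{u(1-u)}a\Big(1-\frac{z\,r(1-r)}{a^2}\Big)=1-u-u\Psi.$$
*Then $\Psi\le f(c)$. If $u\uparrow1$ with $c$ fixed, then $\Psi\to f(c)$ and $z\to0$.*

*Proof.* The pair $(u,c)$ ranges over $(0,1)^2$, and
$$\frac ru=\frac{1-c}{1-uc},\qquad\frac{1-u}{1-r}=1-uc,\qquad\frac{r(1-u)}a=\frac{1-c}c.$$
Hence $z=r\log(1-c)-\log(1-uc)$, which tends to zero as $u\uparrow1$. The series $(1-x)\log(1-x)=-x+\sum_{i\ge2}x^i/\{i(i-1)\}$ gives
$$\frac z{1-r}=\frac{u(1-c)\log(1-c)-(1-uc)\log(1-uc)}{1-u}=\sum_{i\ge2}\frac{c^i(u+\dots+u^{i-1})}{i(i-1)}.$$
Solving for $\Psi$ and using $a=cu(1-r)$,
$$\Psi=\frac{r(1-u)}a\Big\{\frac{z(1-r)}{a^2}-\frac1u\Big\}
=\frac{1-c}c\Big\{\frac1u\Big(\sum_{i\ge2}\frac{c^{i-2}}{i(i-1)}-1\Big)+\sum_{i\ge3}\frac{c^{i-2}(1+\dots+u^{i-3})}{i(i-1)}\Big\}.$$
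The coefficient of $1/u$ is negative because $\sum_{i\ge2}1/\{i(i-1)\}=1$. Thus $\Psi$ increases in $u$ at fixed $c$. Its limit as $u\uparrow1$ is $\frac{1-c}c\big(\sum_{i\ge2}c^{i-2}/i-1\big)=f(c)$. □

### B.2 Proof of Theorem 1

**Step 1. Show that optimal counts increase below the threshold.** Equations (2) and (3) give
$$\frac{U'}{w_k^\star}\,\frac{dn_k^\star}{ds}=zh_kU'+\sum_j\pi_ju_j'(1-zh_j).\tag{8}$$
By Lemma 3, $u_j'(1-zh_j)\ge1-(1+\gamma)u_j$. The right side of (8) is therefore at least $1-(1+\gamma)U(z)$. This is nonnegative when $U(z)\le\alpha_c$.

**Step 2. Build the schedule.** A subscript $p$ denotes a quantity computed with $p$ in place of $r$. If $\pi^\top p\ge\alpha_c$, set $\phi(p,s)=\pi$. Otherwise let $z_p=U_p^{-1}(\alpha_c)$ and set
$$\phi(p,s)=\begin{cases}w_p^\star(z_p),&s\le1/z_p,\\ dn_p^\star/ds,&s>1/z_p.\end{cases}$$
Step 1 shows that $\phi$ takes values in $\Delta_K$. If $R<\alpha_c$, it is jointly continuous at $(r,s)$ for $s\ne1/z_r$.

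Let $R<\alpha\le\alpha_c$ and $T>1/C^\star(\alpha)$. Then $T>1/z_r$, so $\int_0^T\phi(r,s)\,ds=n^\star(T)$. Also $U(1/T)<\alpha$, so
$$G(n^\star(T),\alpha)>G(n^\star(T),U(1/T))=1.$$
Apply Lemma 2 and let $T\downarrow1/C^\star(\alpha)$. Lemma 1 gives the matching lower limit. This proves (a).

**Step 3. Construct a decreasing count.** Choose $\mu\in(\alpha_c,\bar\alpha)$. Give stratum $K$ prevalence $\mu$. The other strata share the remaining mass equally and have a common risk $r_1$.

Fix the maximizer $c$ of $f$. For $u\in(0,1)$, put $r_K=u(1-c)/(1-uc)$ and $z=\mathrm{kl}(r_K,u)$. As $r_1\downarrow0$ with $u$ fixed,
$$u_1(z)\to1-e^{-z},\qquad u_1'(z)\to e^{-z},\qquad h_1\to0.$$
Thus $U(z)$ tends to $(1-\mu)(1-e^{-z})+\mu u$. For $k=1$, the right side of (8) tends to $(1-\mu)e^{-z}+\mu(1-u-u\Psi)$.

By Lemma 3, as $u\uparrow1$ these two limits tend to $\mu<\bar\alpha$ and $1-(1+\gamma)\mu<0$. Choosing first $u$ and then $r_1$ gives an interior instance with $U(z)<\bar\alpha$ and $dn_1^\star/ds<0$ at $s=1/z$.

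There are therefore $s_1<s_2$ with $\alpha_i:=U(1/s_i)<\bar\alpha$ and $n_1^\star(s_1)>n_1^\star(s_2)$. Since $|n^\star(s_i)|=s_i$, the vectors $n^\star(s_1)$ and $n^\star(s_2)$ are incomparable.

**Step 4. Bound every audit.** By uniqueness in (2), $n^\star(s_i)$ is the only minimizer of $|m|$ subject to $G(m,\alpha_i)\ge1$.

Consider the comparable pairs $(m^1,m^2)$ with $G(m^i,\alpha_i)\ge1$ for both $i$. They form a nonempty closed set that excludes $(n^\star(s_1),n^\star(s_2))$. The coercive function $|m^1|/s_1+|m^2|/s_2$ therefore has minimum $2+2\eta$ on this set, for some $\eta>0$.

Take an audit with finite price $\rho$ and write $\tau_i=\tau_{\alpha_i,\delta}$. The vectors $m^i=N(\tau_i)/\{(1-\epsilon)b\}$ are comparable because they come from one stream. By Lemma 1, they lie in the set above with probability tending to one. Hence
$$\mathbb E_r\tau_1/s_1+\mathbb E_r\tau_2/s_2\ge(2+2\eta)(1-\epsilon)(1-o(1))\,b.$$
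Since $C^\star(\alpha_i)=1/s_i$, letting $\epsilon\downarrow0$ gives $\rho\ge1+\eta$. □

### B.3 Proof of Proposition 1

**Step 1. Find two conflicting targets.** Suppose $w^\star(z)$ is constant on $\{z>0:U(z)<\bar\alpha\}$. Then $u_k'=\kappa_kU'$ there, for constants $\kappa_k>0$. Integrating gives $a_k=\kappa_k\Delta$, where $\Delta=U-R$. By (1),
$$U'+\Delta=\frac{v_k}{\kappa_k^2\Delta}+\frac{1-2r_k}{\kappa_k}$$
for every $k$ and an interval of values of $\Delta$. Both coefficients must be independent of $k$, and so must $(1-2r_k)/\sqrt{v_k}$. This ratio strictly decreases in $r_k$, which contradicts heterogeneity.

Hence two targets $\alpha_1,\alpha_2\in(R,\bar\alpha)$ have different optimal allocations. Put $z_i=C^\star(\alpha_i)$. By uniqueness and compactness, some $\eta_0>0$ satisfies
$$\sum_{i=1}^2\{1-G(w,\alpha_i)/z_i\}\ge\eta_0\quad\text{for all }w\in\Delta_K.$$
Each summand is nonnegative.

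**Step 2. Charge each round.** Take a betting audit with finite price $\rho$, and $\delta$ small enough that both $\tau_i=\tau_{\alpha_i,\delta}$ have finite mean. Fix $i$. Choose predictable $q_t\in Q_\zeta$ attaining the minimum in (5) for $n=w_t$ and $\alpha=\alpha_i$.

Consider the law under which $L_t$ has conditional mean $q_{t,J_t}$. The betting product remains a supermartingale, so this law certifies with probability at most $\delta$. Under $r$, certification has probability one. The relative entropy of the stopped experiments is therefore at least $b$. The chain rule, followed by $\zeta\downarrow0$, gives
$$b\le\mathbb E_r\sum_{t\le\tau_i}G(w_t,\alpha_i).$$
Together with Step 1 and Lemma 1, this yields
$$\sum_i(\mathbb E_r\tau_i-b/z_i)\ge\eta_0\,\mathbb E_r\min(\tau_1,\tau_2)\ge\frac{(1-o(1))\,\eta_0b}{\max(z_1,z_2)}.$$
Thus $(\rho-1)(1/z_1+1/z_2)\ge\eta_0/\max(z_1,z_2)$. □

### B.4 Embedding online bidding

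In the next instance, stratum $k$ supplies evidence for the $j$th target only when $k\ge j$.

**Lemma 4 (Triangular instances).** *For any $x_1,\dots,x_K>0$ and $\epsilon\in(0,1)$, there are $\pi$, $r$, and targets $\alpha_j\in(R,1)$ such that, for all $j\le K$ and $n\in\mathbb R_+^K$,*
$$C^\star(\alpha_j)\ge(1-\epsilon)x_j,\qquad G(n,\alpha_j)\le(1+\epsilon)\sum_{k\ge j}x_kn_k.$$

*Proof.* Choose $D_1,\dots,D_K$ in order, with $D_k>x_k$ and $\epsilon D_k\ge1+\log K+\sum_{i<k}D_i$. For $k\le K$ and $j\le K+1$, put
$$\sigma_k=\frac{x_k}{D_k},\qquad r_k=1-\sigma_k,\qquad\beta_j=\beta_1e^{\sum_{i<j}D_i},\qquad\pi_k=\frac{\beta_{k+1}}{K\sigma_k}.$$
Choose $\beta_1>0$ so that $|\pi|=1$. Since $1-R\ge\beta_{K+1}/K>\beta_K$, the targets $\alpha_j=1-\beta_j$, $j\le K$, lie in $(R,1)$. With $y=\mathbf 1-q$, the $j$th null is $\pi^\top y\le\beta_j$.

Every point of this null has $y_j\le\beta_j/\pi_j=K\sigma_je^{-D_j}$. Also $\mathrm{kl}(\sigma,y)\ge\sigma\{\log(\sigma/y)-1\}$. Sampling only stratum $j$ therefore has rate at least $\sigma_j(D_j-\log K-1)\ge(1-\epsilon)x_j$.

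For the upper bound, take $y_k=\sigma_k$ for $k<j$ and $y_k=\sigma_k\beta_j/\beta_{k+1}$ for $k\ge j$. Each $\pi_ky_k$ is at most $\beta_j/K$, so this point belongs to the null. Coordinates $k<j$ have zero divergence. For $k\ge j$, we have $y_k\le\sigma_k$ and hence
$$\mathrm{kl}(\sigma_k,y_k)\le\sigma_k\log(\sigma_k/y_k)=\sigma_k\sum_{i=j}^kD_i\le(1+\epsilon)x_k.\qquad\square$$

The next lemma is a fractional form of the bidding lower bound of Chrobak et al. (2006). We give a direct proof.

**Lemma 5 (Cost of a chain).** *Let $\theta>1$ and $x_k=\theta^{-k}$. Put $\omega_j=1$ for $j<K$ and $\omega_K=\theta/(\theta-1)$. If $m^1,\dots,m^K\in\mathbb R_+^K$ are pairwise comparable and $\sum_{k\ge j}x_km_k^j\ge1$ for each $j$, then*
$$\sum_j\omega_jx_j|m^j|\ge\frac{eK\log\theta}{\theta-1}.$$

*Proof.* **Step 1. Sort the purchases.** A vector feasible for one index is feasible for all smaller indices. Replacing $m^j$ by the smallest of $m^j,\dots,m^K$, we may assume $m^1\le\dots\le m^K$. Let $n_k=m_k^k$. Then $m_k^j\ge n_k$ for $k<j$, and $m_k^j\le n_k$ for $k\ge j$.

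Put $P_j=\sum_{k<j}x_kn_k$, so that $P_{K+1}\ge P_K+1$. Define $\kappa(y)=k$ on $[P_k,P_{k+1})$. We claim that
$$|m^j|\ge\int_0^{P_j+1}\theta^{\kappa(y)}\,dy.\tag{9}$$
Coordinates $k<j$ cost at least the integral up to $P_j$. The others must supply one unit of $\sum_{k\ge j}x_km_k^j$. Coordinate $k$ supplies at most $x_kn_k$, at cost $\theta^k$ per unit. Buying the cheapest units first costs exactly the integral over $[P_j,P_j+1)$. This proves (9).

**Step 2. Decompose into bid sequences.** For $\xi\in[0,1)$, let $k_i=\kappa(\xi+i)$ for the integers $i\ge0$ with $\xi+i<P_K+1$. Set $k_{-1}=0$. The last $k_i$ equals $K$. Moreover, $\xi+i<P_j+1$ holds exactly when $j>k_{i-1}$.

For $0\le k<K$, we have $\sum_{j>k}\omega_jx_j=\theta^{-k}/(\theta-1)$. Summing (9) therefore gives
$$\sum_j\omega_jx_j|m^j|\ge\frac1{\theta-1}\int_0^1\sum_i\theta^{k_i-k_{i-1}}\,d\xi.$$
Apply $e^y\ge ey$ to each term. The differences $k_i-k_{i-1}$ sum to $K$. □

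### B.5 Proof of Theorem 2

**Step 1. Prove the upper bound.** Use the continuous schedule $\phi(p,s)=w_p^\star(1/s)$, and let $z=C^\star(\alpha)$. For $s\ge1/z$ we have $U(1/s)\le\alpha$, so $G(\phi(r,s),\alpha)\ge1/s$. Since $G$ is an infimum of nonnegative linear forms, for $T>e/z$,
$$G\Big(\int_0^T\phi(r,s)\,ds,\ \alpha\Big)\ge\int_{1/z}^T\frac{ds}s=\log(Tz)>1.$$
Lemma 2 gives price at most $e$.

**Step 2. Prove the lower bound.** Use Lemma 4 with $x_k=\theta^{-k}$, and take an audit with finite price $\rho$. By Lemma 1, the vectors
$$m^j=\frac{1+\epsilon}{(1-\epsilon)b}\,N(\tau_{\alpha_j,\delta})$$
satisfy the hypotheses of Lemma 5 with probability tending to one. Take expectations and use $\sum_j\omega_j=K+1/(\theta-1)$ to obtain
$$\rho\ge\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{eK\log\theta}{K(\theta-1)+1}.$$
Set $\theta=1+K^{-1/2}$, use $\log\theta\ge(\theta-1)/\theta$, and let $\epsilon\downarrow0$. □

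## C PROOFS FOR AN UNKNOWN TARGET AND LEVEL

### C.1 Proof of Proposition 2

**Step 1. Average in logarithmic time.** For real $t\ge1$, let $W(t)=N(\lfloor t\rfloor)/\lfloor t\rfloor$. The law of this process does not depend on $\delta$. Let $\bar w$ be a subsequential limit, as $B\to\infty$, of
$$\frac1{\log B}\int_1^B\mathbb E_rW(t)\,\frac{dt}t.$$

**Step 2. Bound the time spent below each evidence level.** Fix $\alpha$ and $\epsilon\in(0,1)$. Put $g(t)=G(W(t),\alpha)+\epsilon$. Let $\ell(y)$ be the Lebesgue measure of $\{t\ge1:tg(t)<y\}$. Then $\ell(y)\le y/\epsilon$ always.

On the event in Lemma 1, every $t\ge\tau_{\alpha,\delta}$ satisfies $tg(t)\ge G(N(\lfloor t\rfloor),\alpha)\ge(1-\epsilon)b$. Thus $\ell((1-\epsilon)b)\le\tau_{\alpha,\delta}$ on that event. The law of $\ell$ does not depend on $\delta$, so
$$\limsup_{y\to\infty}\frac{\mathbb E_r\ell(y)}y\le\frac\rho{(1-\epsilon)C^\star(\alpha)}.$$

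**Step 3. Integrate over levels.** Since $tg(t)\ge\epsilon$, Tonelli's theorem gives
$$\int_\epsilon^B\frac{\ell(y)}{y^2}\,dy=\int_1^\infty\Big(\frac1{tg(t)}-\frac1B\Big)_+dt\ge\int_1^B\frac{dt}{tg(t)}-1.$$
Take expectations and divide by $\log B$. The map $w\mapsto1/\{G(w,\alpha)+\epsilon\}$ is continuous and convex. Jensen's inequality along the chosen subsequence yields
$$\frac1{G(\bar w,\alpha)+\epsilon}\le\frac\rho{(1-\epsilon)C^\star(\alpha)}.$$
The vector $\bar w$ depends on neither $\alpha$ nor $\epsilon$. Let $\epsilon\downarrow0$. □

### C.2 Proof of Theorem 3

**Step 1. Reduce the upper bound in (a) to a comparison of slopes.** Let $m=2w^\circ$. For $\lambda>0$, define $g_k\in(0,1-r_k)$ by
$$\frac{v_k}{g_k}+1-2r_k-g_k=\frac{\lambda m_k}{\pi_k}=\lambda\Big(\frac{\sqrt{v_k}}{s_\pi}+\frac{d_k}{d_\pi}\Big).\tag{10}$$
The left side decreases from $\infty$ to $0$ with negative derivative. Hence $\alpha=R+\pi^\top g$ is a smooth decreasing bijection from $\lambda\in(0,\infty)$ onto $(R,1)$.

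At $q=r+g$, equation (10) says that $m_k\,\partial_{q_k}\mathrm{kl}(r_k,q_k)=\pi_k/\lambda$. By convexity, $q$ attains $G(m,\alpha)$, and differentiation gives $\partial_\alpha G(m,\alpha)=1/\lambda$.

The slope of $C^\star$ at $\alpha=U(z)$ is $1/U'(z)$. Both functions tend to zero as $\alpha\downarrow R$. It therefore suffices to show $\lambda\le U'(z)$ whenever $\alpha=U(z)\le1/2$.

**Step 2. Bound the multiplier.** We have
$$g_k\le s_\pi\sqrt{v_k}/\lambda+(1-\lambda/d_\pi)_+\,d_k.$$
Otherwise $v_k/g_k<\lambda\sqrt{v_k}/s_\pi$ and $1-2r_k-g_k\le d_k-g_k<\lambda d_k/d_\pi$, contradicting (10). Averaging with weights $\pi$ and writing $\Delta=\alpha-R$ gives
$$\Delta\le s_\pi^2/\lambda+(d_\pi-\lambda)_+.\tag{11}$$

**Step 3. Bound $U'$ in three ways.** We claim that
$$U'\ge\alpha,\qquad U'\ge s_\pi^2/\Delta,\qquad U'\ge s_\pi^2/\alpha+d_\pi-\Delta.\tag{12}$$
The first bound follows from $u_k'\ge1-u_k$ and $\alpha\le1/2$.

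For the second, (1) gives $U'=\sum_k\pi_kv_k/a_k+1-R-\alpha$. Use $R+\alpha\le1$ and Cauchy–Schwarz with $\sum_k\pi_ka_k=\Delta$.

For the third, we check that $u_k'+a_k\ge v_k/u_k+d_k$. If $r_k\le1/2$, the left side equals $v_k/a_k+d_k$, and $a_k\le u_k$. If $r_k>1/2$, then $d_k=0$ and the left side is at least $1-r_k\ge v_k/u_k$. Now average and apply Cauchy–Schwarz with $\sum_k\pi_ku_k=\alpha$.

**Step 4. Complete the upper bound.** Three cases cover all values of $\lambda$.

- If $\lambda\le\alpha$, the first bound in (12) gives $\lambda\le U'$.
- If $\lambda\ge d_\pi$, then (11) gives $\lambda\le s_\pi^2/\Delta\le U'$.
- If $\alpha<\lambda<d_\pi$, then (11) gives $\lambda\le s_\pi^2/\alpha+d_\pi-\Delta\le U'$.

Thus $G(w^\circ,\alpha)\ge C^\star(\alpha)/2$. Let $\phi(p,s)$ be the allocation (4) computed at $p$ when $\pi^\top p<1/2$, and let it be $\pi$ otherwise. This schedule ignores $s$, so its audit is doubly free. Lemma 2 gives price at most $2$.

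**Step 5. Prove the lower bound in (a).** Give stratum $K$ prevalence $\eta$ and risk $1/2$. The other strata share the remaining mass equally and have risk $\eta^4$. Take $\eta$ small enough that $R<\bar\alpha$. For an audit with finite price $\rho$, let $\bar w$ be as in Proposition 2.

For the target $\bar\alpha$, raise the first $K-1$ risks to $\bar\alpha/(1-\eta)$. This gives a null point. Joint convexity of relative entropy gives $C^\star(\bar\alpha)\ge G(\pi,\bar\alpha)\ge\mathrm{kl}(R,\bar\alpha)$. Hence
$$\frac1\rho\le(1-\bar w_K)\,\frac{\mathrm{kl}(\eta^4,\bar\alpha/(1-\eta))}{\mathrm{kl}(R,\bar\alpha)}.\tag{13}$$
The fraction tends to one as $\eta\downarrow0$.

For the target $R+\Delta$ with $\Delta\downarrow0$, raise only the last risk, by $\Delta/\eta$. This gives $G(\bar w,R+\Delta)\le(2+o(1))\,\bar w_K\Delta^2/\eta^2$. Since $a_k\sim\sqrt{2v_kz}$ as $z\downarrow0$, we have $C^\star(R+\Delta)\sim\Delta^2/(2s_\pi^2)$. Here $s_\pi\le\eta/2+\eta^2$, so
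$$\frac1\rho\le\bar w_K(1+2\eta)^2.\tag{14}$$
Adding (13) and (14) and letting $\eta\downarrow0$ proves $\rho_{\rm df}(K,\bar\alpha)\ge2$.

The same instances justify the remark after Theorem 3. Prevalence sampling has $\bar w_K=\eta$, and the Neyman allocation has $1-\bar w_K\le2\eta$. Their prices diverge by (14) and (13), respectively.

**Step 6. Prove (b).** Since $w^\star\le\mathbf 1$, we have $G(\mathbf 1/K,\alpha)\ge C^\star(\alpha)/K$. By Lemma 2, the uniform schedule has price at most $K$.

Conversely, use Lemma 4 with $x_k=\theta^{-k}$ and take $\bar w$ from Proposition 2. Some $j$ has $\bar w_j\le1/K$. For this $j$,
$$(1-\epsilon)x_j\le C^\star(\alpha_j)\le\rho\,G(\bar w,\alpha_j)\le\rho(1+\epsilon)x_j\Big(\frac1K+\frac1\theta\Big).$$
Let $\epsilon\downarrow0$ and $\theta\to\infty$. □
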